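\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\calB{\mathcal{B}}
\def\calF{\mathcal{F}}
\def\calG{\mathcal{G}}
\def\calH{\mathcal{H}}
\def\calK{\mathcal{K}}
\def\calL{\mathcal{L}}
\def\calN{\mathcal{N}}
\def\calP{\mathcal{P}}
\def\calW{\mathcal{W}}
\def\calX{\mathcal{X}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Self-correcting quantization for spectral super-resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much information about a spike train survives when an adversary corrupts its beta-quantized Fourier measurements. The quantizer is that of G\"unt\"urk and Li, unmodified, and neither it nor the measurements involve randomness. Suppose that $M=\lambda m$ Fourier coefficients of a generic measure with $S$ atoms are quantized with $K$ levels, and that $R=3S/(2m)<1$. For every fraction of altered symbols, we find the exact exponential size of the list of measures that remain possible at accuracy $K^{-\lambda}$. Up to an explicit fraction, each error multiplies this size by $(K-1)/(K^{1-R}-1)$. Beyond that fraction, the exponent is the smallest that any encoder allows. If the errors are evenly spread, the list is subexponential up to list-decoding capacity. If they are random and symmetric, a polynomial-time decoder keeps the accuracy $\lambda^{O(1)}K^{-\lambda}$ up to Shannon capacity. All of this follows from a counting inequality for the digits of points on algebraic varieties.
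\end{abstract}

\section{Introduction}

The output of an analog-to-digital converter must be stored or transmitted, and some of its symbols may be damaged on the way. A quantization method should therefore be judged both by its accuracy and by the cost of a damaged symbol. These criteria appear to conflict. Memoryless scalar quantization gives each symbol little influence, but its error decays only polynomially, and a fixed fraction of adversarial flips sets a fixed error floor (e.g.\ \cite{CMY}). Beta-encoders \cite{DDGV} and their distributed noise-shaping form \cite{CG1,CG2} are exponentially accurate, but they write numbers in positional notation, so one wrong leading digit ruins the usual reconstruction. Calderbank and Daubechies \cite{CD} proved that representations which weight all bits equally cannot be optimally accurate.

We study this conflict in spectral super-resolution, where a measure $\mu=\sum_{j=1}^S a_j\delta_{t_j}$ on the circle is to be recovered from
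\begin{equation}\label{eq:y}
y_k=\sum_{j=1}^S a_je^{-2\pi ikt_j},\qquad 0\le k<M.
\end{equation}
G\"unt\"urk and Li \cite{GL1} adapted $\beta$-quantization to this problem. Let $M=\lambda m$ and $m-1\ge4/\Delta$, where $\Delta$ is the minimum separation. With $K$ levels for each real and imaginary part, they obtained accuracy $K^{-\lambda/2}$, and later $K^{-\lambda}$ \cite{GL2}, up to polynomial factors. They also raised the question of the achievable limits. Their quantizer emits $2M$ symbols, while $3S\lambda$ symbols suffice to specify $\mu$ to accuracy $K^{-\lambda}$. Only the fraction $R=3S/(2m)$ of the output is thus accounted for, and under their hypothesis $R<3/8$.

Our main result is that the remaining fraction $1-R$ is not lost. It makes the output an error-correcting code with optimal exponents. We compute exactly the ambiguity that an unrestricted adversary can create with a given number of errors, and we show that evenly spread errors can be list decoded up to capacity (Theorem~\ref{thm:adv}). As a consequence, random errors can be corrected in polynomial time up to Shannon's limit (Theorem~\ref{thm:rand}). A small fixed fraction of arbitrary errors can be corrected without a list, even if it includes all the leading digits (Theorem~\ref{thm:unique}). The guarantees in \cite{GL1,GL2} assume that every symbol arrives intact.

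For encoders drawn at random, bounds of this kind are obtained by averaging over the ensemble, as in the theory of convolutional and tree codes \cite{Cos,BIPS} and of anytime transmission of real vectors \cite{CFZ}. Here there is no ensemble. The code consists of the digits of the points of one fixed algebraic variety, and we must count how many of these digit strings lie near an arbitrary received word. This is a slicing problem in the sense of Furstenberg \cite{Fur}; see \cite{Shm,Wu}, and see \cite{Yu} for missing-digit points near manifolds. We follow Furstenberg in passing from slices to stationary processes, and we follow the plan of Hochman's entropy method \cite{Hoc1,Hoc2}. The closest results known to us are those of Jordan and Rapaport \cite{JR} for ergodic measures on the line, and of Corso and Shmerkin \cite{CS} in higher dimensions under an unsaturation hypothesis. We need uniformity over all received words and have no such hypothesis, so we give a complete proof. Its geometric input is the symmetry of the moment curve.

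The results are asymptotic in $\lambda$, and they concern compact sets of measures that avoid an explicit null set. The constants and the decoder depend on the compact set, and our proof does not make them effective.

Section~\ref{sec:review} recalls the quantizer and states the theorems. Section~\ref{sec:dec} formulates the counting inequality and describes the decoder. The inequality is proved in Section~\ref{sec:count} and the theorems in Section~\ref{sec:err}. Section~\ref{sec:num} gives numerical values and a second example.

\section{A review of $\beta$-quantization and the main results}
\label{sec:review}

Fix integers $K\ge2$, $S\ge1$, $m>3S/2$ and a number $\alpha>0$. Let $M=\lambda m$ and $\lambda\to\infty$. We identify $\mu$ with a point of
\[
\calP=\{(a,t):\|a\|_1\le\alpha,\ -\tfrac12<t_1<\dots<t_S<\tfrac12\}\subset\R^{3S},
\]
and $|\mu-\mu'|$ is the Euclidean distance there. Put
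\[
d=3S,\qquad D=2m,\qquad R=d/D.
\]

The parameters of \cite{GL1} are $\beta=K(\lambda+1)/(\lambda+2)$ and $\delta=(\lambda+2)\alpha/K$. Starting from $u_k=0$ for $k<0$, the quantizer rounds the real and imaginary parts of $\beta u_{k-m}+y_k$ to $\delta\{1-K,3-K,\dots,K-1\}$. It outputs the result $y^\sharp_k$ and sets $u_k=\beta u_{k-m}+y_k-y^\sharp_k$. Since $\beta+\alpha/\delta=K$, both parts of $u_k$ stay in $[-\delta,\delta]$. Define $(Vy)_\ell=\sum_{k<\lambda}\beta^{-k}y_{mk+\ell}$ for $0\le\ell<m$. By telescoping, every real coordinate of $Vy-Vy^\sharp$ has modulus at most $\delta\beta^{1-\lambda}$. Moreover,
\begin{equation}\label{eq:Vy}
(Vy)_\ell=\sum_{j=1}^S a_jw_\lambda(t_j)e^{-2\pi i\ell t_j},
\end{equation}
where $w_\lambda(t)=\sum_{k<\lambda}\beta^{-k}e^{-2\pi imkt}$.

We relabel the alphabet as $0,\dots,K-1$, in increasing order, and arrange the output as a $D\times\lambda$ array $q(\mu)$. Its rows, called \emph{streams}, correspond to the real and imaginary parts in each residue class modulo $m$. Its columns are called \emph{levels}.

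In Section~\ref{sec:dec} we define a set $\calG\subset\calP$ of full Lebesgue measure, independent of $\lambda$. Throughout, $\calK\subset\calG$ is any compact set of positive measure. Such sets carry all but an arbitrarily small part of any absolutely continuous distribution on $\calP$. No relation between $m$ and the minimum separation is assumed.

An \emph{encoder} is any measurable map from $\calK$ to $D\times\lambda$ arrays of symbols. It is \emph{progressive} if its first $k$ levels take at most $K^{dk}e^{o(\lambda)}$ values, uniformly in $k$. This means that they carry no more information than $\mu$ does at resolution $K^{-k}$.

Given a class of allowed corruptions and a received array $r$, consider the measures in $\calK$ whose output can be turned into $r$. Cover them by as few balls of radius $K^{-\lambda}$ as possible. The \emph{ambiguity} $\calN$ is the maximum over $r$ of the number of balls. With natural logarithms, set
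\begin{gather*}
h(p)=-p\log\frac p{K-1}-(1-p)\log(1-p),\\
p_*=1-K^{R-1},\qquad \Lambda=\frac{K-1}{K^{1-R}-1}.
\end{gather*}

\begin{theorem}\label{thm:adv}
Let $0\le p\le1-1/K$.

(a) If any $2Mp$ symbols may be altered, the $\beta$-quantizer satisfies
\[
\lim_{\lambda\to\infty}\frac{\log\calN}{2M}=
\begin{cases}
p\log\Lambda,&p\le p_*,\\
h(p)-(1-R)\log K,&p\ge p_*.
\end{cases}
\]
It is progressive, and no progressive encoder has a smaller exponent. For $p\ge p_*$, no encoder at all has a smaller exponent.

(b) Cut each stream into blocks of a fixed length $L_0$, and allow any $pL_0$ symbols of each block to be altered. If $h(p)<(1-R)\log K$, the $\beta$-quantizer has $\calN=e^{o(\lambda)}$. If $h(p)>(1-R)\log K$ and $L_0$ is large, then $\calN$ grows exponentially for every encoder.
\end{theorem}

For $K=2$, the constant $\log\Lambda$ is the one in Costello's free distance bound for random convolutional codes \cite{Cos}.

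Next let $W(r|\xi)$ be a memoryless channel from $\{0,\dots,K-1\}$ to a finite set, with pairwise distinct rows. Let $\overline W$ be the average of its rows and $C(W)$ its capacity, and put
\[
I_*(W)=\min_\xi\sum_rW(r|\xi)\log\frac{W(r|\xi)}{\overline W(r)}.
\]
We have $I_*(W)=C(W)$ whenever the uniform input is optimal, as it is for symmetric errors and for erasures.

\begin{theorem}\label{thm:rand}
Let $\mu$ have a bounded density on $\calK$, and send $q(\mu)$ through $W$. If $R\log K<I_*(W)$, there are a constant $A$ and a randomized decoder using $O(\lambda^A)$ operations with the following property. With probability tending to $1$, it restores all but the last $A\log\lambda$ levels and returns $\tilde\mu$ with
\[
|\tilde\mu-\mu|\le\lambda^AK^{-\lambda}.
\]
If $R\log K>C(W)$, the probability of this accuracy tends to $0$ for every $A$, every encoder and every decoder.
\end{theorem}

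Operations here are arithmetic operations and comparisons of real numbers, together with $S$ arctangents at the end.

\begin{theorem}\label{thm:unique}
For each $\epsilon>0$ there is $\kappa_0>0$ such that the following holds for all $\mu\in\calK$ outside a set of measure exponentially small in $\lambda$. If $\mu'\in\calK$ and $q(\mu')$ differs from $q(\mu)$ in at most $\kappa_0\lambda$ symbols, then $|\mu-\mu'|\le K^{-(1-\epsilon)\lambda}$.
\end{theorem}

Thus any $\kappa_0\lambda/2$ errors leave the accuracy $K^{-(1-\epsilon)\lambda}$ intact. We do not determine the best $\kappa_0$.

\section{Proposed decoding method}
\label{sec:dec}

It is convenient to work with a general polynomial map $f:\R^d\to\R^D$ with integer coefficients and generic rank $d<D$. We keep the notation $R=d/D$ and write $T_x$ for the range of the Jacobian $f'(x)$. We call $f$ \emph{balanced} if every subspace $U\subset\R^D$ satisfies
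\begin{equation}\label{eq:bal}
\dim(U\cap T_x)\le R\dim U\quad\text{for almost every }x.
\end{equation}

Let $\beta$, $\sigma$ and $o\in\R^D$ depend on $\lambda$, subject to
\begin{equation}\label{eq:par}
K(1-1/\lambda)\le\beta\le K,\qquad c/\lambda\le\sigma\le1/c
\end{equation}
for some fixed $c>0$. For $\lambda\ge4$ this gives $(K/\beta)^\lambda\le4$ and $(K-1)/(\beta-1)\le2$. A \emph{word} of length $j$ is a sequence $q=q_1\cdots q_j$ of levels in $\{0,\dots,K-1\}^D$. Its value is $[q]=\sum_k\beta^{-k}q_k$, and it \emph{fits} a set $\Omega$ if
\begin{equation}\label{eq:fit}
\dist\big([q],\,o+\sigma f(\Omega)\big)\le3\sqrt D\,\beta^{-j}.
\end{equation}

To put super-resolution in this form, let
\[
s_j=\tan\pi t_j,\qquad c_j=a_jw_\lambda(t_j)(1+is_j)^{1-m},
\]
and write $x_\lambda(\mu)=(c_j,s_j)_{j\le S}\in\R^{3S}$. By \eqref{eq:Vy} we have $Vy=f(x_\lambda(\mu))$, where
\begin{equation}\label{eq:f}
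f(x)_\ell=\sum_{j=1}^Sc_j(1-is_j)^\ell(1+is_j)^{m-1-\ell}.
\end{equation}
Take $\sigma=1/(2\delta\beta)=1/(2\alpha(\lambda+1))$, and let each coordinate of $o$ be $\frac{K-1}2\sum_{k=1}^\lambda\beta^{-k}$. Then $[q(\mu)]=o+\sigma Vy^\sharp$, which is within $\beta^{-\lambda}/2$ of $o+\sigma Vy$ in each coordinate. Hence every prefix of $q(\mu)$ fits $\{x_\lambda(\mu)\}$.

The dimension count in the next lemma goes back to \cite{WZ}, and we take the submodularity argument from \cite{ABRS}.

\begin{lemma}\label{lem:geom}
The map \eqref{eq:f} has generic rank $3S$ and is balanced. For almost every $x$, the equation $f(x')=f(x)$ holds only if $x'$ is obtained from $x$ by permuting the atoms.
\end{lemma}

\begin{proof}
After a complex-linear change of coordinates, which affects none of the claims, $f(x)=\sum_jc_j(1,s_j,\dots,s_j^{m-1})$.

Suppose that $f(x')=f(x)$, that $x$ has distinct $s_j$ and nonzero $c_j$, and that $\nu=\sum c_j\delta_{s_j}$ differs from $\nu'=\sum c'_j\delta_{s'_j}$. Let the union of the supports have $n\le2S$ points, so that at most $2S-n$ points are shared. The difference $\nu-\nu'$ lies in the kernel of an $m\times n$ Vandermonde matrix, so $n>m$. Up to finitely many choices, $x$ is determined by the $n$ points, this kernel vector, and the masses of $\nu$ at the shared points. These amount to at most
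\[
n+2(n-m)+2(2S-n)\le6S-2m<3S
\]
real parameters, so such $x$ form a null set. In particular the generic fiber is finite, and the generic rank is $3S$.

Let $\psi(U)$ be the generic value of $\dim(U\cap T_x)-R\dim U$. Then $\psi(U+U')+\psi(U\cap U')\ge\psi(U)+\psi(U')$. So the maximizers of $\psi$ are closed under sums, and there is a largest one, $U_*$. Replace every $(c_j,s_j)$ by
\[
(ic_j,s_j),\ \ (c_j,2s_j),\ \ (c_j,s_j+1)\ \text{ or }\ (c_js_j^{m-1},1/s_j).
\]
These substitutions are local diffeomorphisms almost everywhere. They transform $f$ by multiplication by $i$, by $\operatorname{diag}(2^\ell)$, by the Pascal matrix, and by reversal of the coordinates. These four linear maps therefore preserve $\psi$ and $U_*$. By the first two, $U_*$ is a complex span of coordinate vectors. If $U_*\ne0$, the third puts the last coordinate vector in $U_*$, the fourth then gives the first one, and the third gives all of them. Thus $U_*$ is $0$ or $\R^D$, and $\max\psi=0$.
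\end{proof}

Call $x$ \emph{good} if $f'(x)$ has rank $d$ and no zero row, and if $T=T_x$ has the following Diophantine property.

\smallskip\noindent
(D) There is $C$ such that for all large $\Theta$ and every subspace $E\supset T$ the following holds. If $z_1,\dots,z_\ell\in\Z^D$ are linearly independent, $|z_i|\le\Theta$ and $\dist(z_i,E)\le\Theta^{-C}$, then $\dim E\ge d+(1-R)\ell$.
\smallskip

We will use the Remez inequality \cite{BG} in this form. For a cube $\calB$ and polynomials $g\ne0$ of bounded degree, there is $\theta>0$, depending only on the degree and the dimension, such that
\begin{equation}\label{eq:remez}
\big|\{x\in\calB:|g(x)|\le\epsilon\|g\|\}\big|=O(\epsilon^\theta).
\end{equation}
Here $\|g\|$ is the largest modulus of a coefficient.

\begin{lemma}\label{lem:good}
If $f$ is balanced, almost every $x$ is good.
\end{lemma}

\begin{proof}
Applying \eqref{eq:bal} to coordinate hyperplanes shows that almost everywhere no row of $f'$ vanishes. For independent $z_1,\dots,z_\ell$, the matrix $(f'(x),z_1,\dots,z_\ell)$ has generic rank at least $d+(1-R)\ell$, again by \eqref{eq:bal}. Fix a minor of order $\lceil d+(1-R)\ell\rceil$ that is a nonzero polynomial in $x$. Its coefficients are integers, so its norm is at least $1$.

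There are $O(\Theta^{D^2})$ tuples with $|z_i|\le\Theta$. Apply \eqref{eq:remez} and the Borel--Cantelli lemma along $\Theta=2^j$. For a suitable $C'$, almost every $x$ and all large $\Theta$, all these minors have modulus at least $\Theta^{-C'}$. If $\dim E<d+(1-R)\ell$, the minor vanishes when the $z_i$ are replaced by their projections onto $E$, so it is $O(\Theta^{D-C})$. This is impossible if $C>C'+D$.
\end{proof}

As $\lambda\to\infty$, $w_\lambda$ converges in $C^1$ to $(1-K^{-1}e^{-2\pi imt})^{-1}$, which has no zeros. So $x_\lambda$ converges locally in $C^1$ to a diffeomorphism $x_\infty$. We let $\calG$ consist of those $\mu$ for which $x_\infty(\mu)$ is good and has the uniqueness property of Lemma~\ref{lem:geom}.

On the compact set $\calX=x_\infty(\calK)$, the map $f$ is an injective immersion. It is therefore bi-Lipschitz on a neighborhood of $\calX$. For large $\lambda$, the maps $x_\lambda$ are uniformly bi-Lipschitz on $\calK$ and send it into any prescribed neighborhood of $\calX$. In particular, for $\mu,\mu'\in\calK$,
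\begin{equation}\label{eq:stab}
|\mu-\mu'|\le O(\lambda)\big(\big|[q(\mu)]-[q(\mu')]\big|+K^{-\lambda}\big).
\end{equation}

We now state the central estimate. A \emph{weight} with block length $L_0$ is a function $\omega:\{0,\dots,K-1\}^{L_0}\to(0,1]$ with
\begin{equation}\label{eq:weight}
\textstyle\sum_\xi\omega(\xi)\le K^{(1-R)L_0}.
\end{equation}
Let $\calW$ be a finite family of such weights. A \emph{weighting} of the words of length $n$ cuts each stream into consecutive blocks of length $L_0$ and assigns an arbitrary member of $\calW$ to each complete block. The weight $\omega(u)$ of a word $u$ is the product over these blocks.

\begin{theorem}\label{thm:count}
Let $\calX$ be a compact set of good points and let $\gamma>0$. There are a constant $C$ and an arbitrarily small neighborhood $\Omega$ of $\calX$, which is a finite union of closed balls, with the following property. For all large $\lambda$, every word $\bar q$, every $n$ and every weighting,
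\[
\sum_{u\text{ of length }n\,:\ \bar qu\text{ fits }\Omega}\omega(u)\le Ce^{\gamma n}.
\]
\end{theorem}

For a random code of rate $R$, condition \eqref{eq:weight} would make the expected value of such a sum at most $1$. The theorem says that our fixed code does nearly as well for all weightings at once.

The decoder for random errors uses this bound to form a short list, and then selects one member of it. That short lists and large distance together yield unique decoding is known for linear codes \cite{PSW}. Our code is not linear, and we obtain the two stages by letting the decoder add noise of its own.

\par\noindent{\bf System parameters and assumptions:}
\begin{itemize}
\item $W'$ is $W$ followed by a channel that, with probability $\eta$, replaces its input by a uniformly random letter. We fix $\eta\in(0,1)$ so small that $R\log K<I_*(W')$.
\item Each block $r'$ of $L_0$ outputs of $W'$ defines the weight
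\[
\omega(\xi)=\min\Big\{1,\ K^{-RL_0}\prod_{k\le L_0}\frac{W'(r'_k|\xi_k)}{\overline{W'}(r'_k)}\Big\}.
\]
These satisfy \eqref{eq:weight} and form the family $\calW$.
\item $\gamma$ and $L_0$ are chosen in Section~\ref{sec:err}, and $\Omega$ is given by Theorem~\ref{thm:count}.
\item $n_0=\fl{\log_K(\lambda/8)}$, and $n$ is the least multiple of $L_0$ above $A_0\log\lambda$, where $A_0$ is a large constant.
\end{itemize}

\par\noindent{\bf Decoding stage:}
\begin{itemize}
\item From the received array $r$, simulate an output $r'$ of $W'$.
\item Call a word \emph{rejected} if one of its streams contains $n_0$ consecutive copies of a symbol $\xi\in\{0,K-1\}$, and the corresponding entries of $r'$ are at least as likely under $n_0$ copies of $K-1-\xi$.
\item Start with the empty word $\bar q$. For $\tau=0,\dots,\lambda-n$, list all $u$ of length $n$ such that $\bar qu$ fits $\Omega$, is not rejected, and has $\omega(u)\ge e^{-\gamma n}$. The weighting is defined by levels $\tau+1,\dots,\tau+n$ of $r'$. Abort if the list is empty.
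\item At each such step, choose the listed $u$ that maximizes the product of $W(r|u)/W'(r'|u)$ over these levels, and append its first level to $\bar q$.
\item At the end, locate by bisection a point $\tilde x$ within $K^{-\lambda}$ of some point of $\Omega$ that $\bar q$ fits. Output $\tilde\mu=x_\lambda^{-1}(\tilde x)$.
\end{itemize}

Each step examines $K^{Dn}=\lambda^{O(1)}$ words. Condition \eqref{eq:fit}, for $\Omega$ or for its intersection with a box, is semialgebraic in a fixed number of real parameters. By the Tarski--Seidenberg theorem \cite{BCR}, it can be tested with $O(1)$ operations once $[q]$ is known. The total cost is therefore polynomial in $\lambda$.

\section{Proof of the counting inequality}
\label{sec:count}

Until the last proof of this section, $L_0=1$. We write $P_E$ for the orthogonal projection onto $E^\perp$, take floors coordinatewise, and put $N(u)=\sum_{k\le L}K^{L-k}u_k\in\Z^D$ for a word of length $L$. Entropy and mutual information are denoted by $H$ and $I$. We use without comment that $H(\fl Z\mid\fl{Z'})=O(1)$ whenever $Z-Z'=O(1)$.

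Let $(Q_k,\omega_k)_{k\in\Z}$ be a stationary process with $Q_k\in\{0,\dots,K-1\}^D$ and $\omega_k\in\calW^D$. Let $\calF_k$ be generated by all the $\omega_j$ and by the $Q_j$ with $j\le k$. Set $N_{k,L}=N(Q_{k+1}\cdots Q_{k+L})$ and
\[
\bar h=H(Q_1\mid\calF_0),\qquad \chi=-\sum_{i=1}^D\E\log\omega_{1,i}(Q_{1,i}).
\]
The chain rule gives $H(N_{0,L}\mid\calF_0)=\bar hL$. The standard formula for the conditional entropy rate gives
\begin{equation}\label{eq:rate}
H(N_{0,L}\mid\omega_1,\dots,\omega_L)=\bar hL+o(L).
\end{equation}

Let the random variable $\Phi_{k,L}(E)$ be the entropy of the conditional law of $\fl{P_EN_{k,L}}$ given $\calF_k$. The vector $\fl{P_EN_{0,L+L'}}$ determines $\fl{P_EN_{0,L}}$ up to $O(1)$ choices. Given $\calF_L$, it is a known translate of $P_EN_{L,L'}$ up to rounding. Hence
\begin{equation}\label{eq:super}
\Phi_{0,L+L'}(E)\ge\Phi_{0,L}(E)+\E[\Phi_{L,L'}(E)\mid\calF_0]-O(1),
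\end{equation}
and the limit $\varphi(E)=\lim_L\E\Phi_{0,L}(E)/L$ exists.

\begin{proposition}\label{prop:ent}
If the process is ergodic and the $d$-dimensional subspace $T$ satisfies {\rm(D)}, then $\varphi(T)\ge\bar h-\chi$.
\end{proposition}

\begin{proof}
The terms $O(1)$ below depend only on $K$ and $D$.

\emph{Step 1: uniform lower bounds.} If $\|P_{E'}-P_E\|\le K^{-b}$, then $\Phi_{k,b}(E')\ge\Phi_{k,b}(E)-O(1)$. Iterating \eqref{eq:super} with blocks of length $b$ and averaging over the $b$ possible offsets gives
\[
\Phi_{0,B}(E')\ge\frac1b\sum_{k=0}^{B-b}\E[\Phi_{k,b}(E)-O(1)\mid\calF_0]-O(1).
\]
By the ergodic theorem, the right side divided by $B$ tends in $L^1$ to $(\E\Phi_{0,b}(E)-O(1))/b$. It follows that $\varphi$ is lower semicontinuous. By taking finite covers, it also follows that if $\varphi\ge\varphi_0$ on a compact family of subspaces, then
\begin{equation}\label{eq:unif}
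\E\max_{E'}\big(\varphi_0-\Phi_{0,B}(E')/B\big)_+\to0\qquad(B\to\infty),
\end{equation}
the maximum being over the family. It is measurable because the maps $\fl{P_{E'}N(\cdot)}$ induce only finitely many partitions of the words of length $B$.

Choose $E\supset T$ of maximal dimension such that
\begin{equation}\label{eq:E}
\varphi(T)\ge\varphi(E)+(\dim E-d)\log K.
\end{equation}
By maximality and lower semicontinuity, there is $\epsilon>0$ such that every $E'\supset E$ of one more dimension has
\begin{equation}\label{eq:unsat}
\varphi(E')\ge\varphi(E)-\log K+\epsilon.
\end{equation}

Write $P=P_E$. Fix an integer $C_*$ larger than the constant in (D), and let $L\to\infty$. Put
\[
J=C_*L,\qquad N=N_{0,L},\qquad Y_j=\fl{K^jPN}.
\]
Let $\calH_j$ be generated by $\calF_0$ and $Y_j$; these $\sigma$-algebras increase with $j$. Steps 2--4 will show that
\begin{equation}\label{eq:goal}
H(Y_J\mid\calH_0)=o(L).
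\end{equation}
This is trivial if $E=\R^D$, so assume otherwise.

\emph{Step 2: two near-independences.} Let $N'=N_{L,2J}$, $X=K^{-2J}PN'$ and
\[
\Gamma=\fl{PN_{0,L+2J}}=\fl{K^{2J}(PN+X)}.
\]
We have
\begin{align*}
I(N;\Gamma\mid\calF_0)&=\E\Phi_{0,L+2J}(E)-\E\Phi_{0,2J}(E)+O(1)\\
&=\varphi(E)L+o(L).
\end{align*}
Also $I(Y_0;\Gamma\mid\calF_0)=\varphi(E)L+o(L)$, because $\Gamma$ determines $Y_0$ up to $O(1)$ choices. Subtracting gives the first relation in
\begin{equation}\label{eq:indep}
I(N;\Gamma\mid\calH_0)=o(L),\qquad I(N;N'\mid\calF_0)=o(L).
\end{equation}
The second follows from \eqref{eq:rate} and $H(N'\mid\calF_L)=2J\bar h$. For fixed $b$, the chain rule now yields
\begin{equation}\label{eq:local}
\sum_{j\le J}\big(I(Y_{j+b};\Gamma\mid\calH_j)+I(Y_{j+b};N'\mid\calH_j)\big)=o(L).
\end{equation}

\emph{Step 3: near-invariance.} Let $G$ be uniform on $[0,1)^D$ and independent of everything else. Translating $G$ by $v$ changes its law by at most $D|v|_\infty$ in total variation, which we denote by $\|\cdot\|$. Let $\calL_j$ and $\calL'_j$ be the conditional laws, given $\calH_j$, of
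\[
Z_j=K^jX+G\qquad\text{and}\qquad K^{j-2J}\Gamma+G.
\]
For $j\le J$ and large $L$,
\[
K^{j-2J}\Gamma=K^{-b}Y_{j+b}+K^jX+O(K^{-b}).
\]
By \eqref{eq:local} and Pinsker's inequality, conditioning further on $Y_{j+b}$ changes both laws by $o(1)$, in expectation and on average over $j$. Writing $\calL+v$ for a translated law, we get
\[
\frac1J\sum_{j\le J}\E\big\|(\calL_j+K^{-b}Y_{j+b})-\calL'_j\big\|\le O(K^{-b})+o(1).
\]

Let $N^1,N^2$ be copies of $N$ that, given $\calH_j$, are independent of each other and of the process. Put $v_j=K^jP(N^1-N^2)$, so that $|v_j|_\infty<1$. Apply the last estimate to both copies and use the triangle inequality. Since $b$ is arbitrary,
\begin{equation}\label{eq:inv}
\frac1J\sum_{j\le J}\E\|(\calL_j+v_j)-\calL_j\|\to0.
\end{equation}

\emph{Step 4: the translations are small.} Fix $b$ and $B>b$. Let $\zeta$ be independent and uniform on $\{0,\dots,K^B-1\}$, and put $Z'_j=Z_j+\zeta v_j$. For $B\le j\le J$, define
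\begin{align*}
e_j&=H(\fl{Z_j}\mid\fl{K^{-B}Z_j},\calH_j),\\
e'_j&=H(\fl{Z'_j}\mid\fl{K^{-B}Z'_j},\calH_j,v_j).
\end{align*}
Given $\calH_j$ and $v_j$, the law of $Z'_j$ is within $K^B\|(\calL_j+v_j)-\calL_j\|$ of $\calL_j$. Each coarse cell contains $K^{DB}$ fine cells, so these conditional entropies are bounded and uniformly continuous in total variation. By \eqref{eq:inv}, the averages of $e_j$ and $e'_j$ differ by $o(1)$.

We bound $e_j$ from above. It is at most $H(\fl{K^jX}\mid\fl{K^{j-B}X},\calF_0)+O(1)$. By \eqref{eq:indep},
\[
H(\fl{K^JX}\mid\calF_0)\le H(\fl{K^JX}\mid\calF_L)+o(L)=\varphi(E)J+o(L).
\]
Telescoping gives
\begin{equation}\label{eq:upper}
\frac1J\sum_je_j\le B\varphi(E)+O(1)+o(1).
\end{equation}

To bound $e'_j$ from below, let $k=L+j-B$, so that $\calH_j\subset\calF_k$. Given $\calF_k$ and $v_j$, the vector $Z'_j$ is a known translate of $PN_{k,B}+\zeta v_j+O(1)$. In particular $\fl{K^{-B}Z'_j}$ takes $O(1)$ values, and so
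\[
e'_j\ge H(\fl{PN_{k,B}+\zeta v_j}\mid\calF_k,v_j)-O(1).
\]
Given $\calF_k$, the vectors $v_j$ and $N_{k,B}$ are independent. For each value $v$ of $v_j$, the entropy on the right is at least $\Phi_{k,B}(E)-O(1)$, as we see by conditioning on $\zeta$.

If $|v|\ge K^{-b}$, more is true. The vector $\fl{PN_{k,B}+\zeta v}$ determines $\fl{P_{E+\R v}N_{k,B}}$ up to $O(1)$ choices. Together with $N_{k,B}$, it determines $\zeta$ up to $O(K^b)$ choices. Its entropy is therefore at least
\[
\Phi_{k,B}(E+\R v)+(B-b)\log K-O(1).
\]
By \eqref{eq:unif} and \eqref{eq:unsat}, there are numbers $\epsilon_B\to0$, independent of $j$ and $L$, such that
\[
e'_j\ge B\big(\varphi(E)-\epsilon_B+\epsilon\,\Prob(|v_j|\ge K^{-b})\big)-b\log K-O(1).
\]
Compare this with \eqref{eq:upper}, and let $L\to\infty$ and then $B\to\infty$. We obtain $J^{-1}\sum_j\Prob(|v_j|\ge K^{-b})\to0$.

Given $\calH_j$, the pair $(N,N^1)$ has the same law as $(N^1,N^2)$. Using $N^1$ to guess $Y_{j+b}$, Fano's inequality gives
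\[
H(Y_{j+b}\mid\calH_j)\le O(1)+Db\log K\cdot\Prob(|v_j|\ge K^{-b}).
\]
Summing over $j$ yields $bH(Y_J\mid\calH_0)\le O(J)+o(L)$. Since $b$ is arbitrary, \eqref{eq:goal} follows.

\emph{Step 5: separation.} Let $U$ be the span of the vectors $z\in\Z^D$ with $|z|_\infty\le K^L$ and $|Pz|_\infty\le K^{-J}$, and let $\ell=\dim U$. For large $L$, (D) gives $\dim E-d\ge(1-R)\ell$.

The vector $Y_J$ determines $N$ modulo $U$. Choose $\ell$ coordinates onto which $U$ projects injectively. Then $Y_J$ and the corresponding $\ell$ streams determine $N$. By Gibbs' inequality and \eqref{eq:weight},
\[
H(Q_{k,i}\mid\omega_{k,i})\le(1-R)\log K-\E\log\omega_{k,i}(Q_{k,i}).
\]
Since all weights are at most $1$, it follows that
\[
\bar hL\le H(Y_J\mid\calF_0)+L\big(\ell(1-R)\log K+\chi\big).
\]
By \eqref{eq:goal}, $H(Y_J\mid\calF_0)=\varphi(E)L+o(L)$. Therefore $\bar h-\chi\le\varphi(E)+(\dim E-d)\log K$, and \eqref{eq:E} completes the proof.
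\end{proof}

Put $C_0=10\sqrt D+2$. A set of words of equal length is a \emph{slab} for $T$ if any two members satisfy $|P_T(N(u)-N(u'))|\le C_0$.

\begin{proposition}\label{prop:slab}
Let $T$ satisfy {\rm(D)} and let $\gamma>0$. For all large $n$, every slab of words of length $n$ has total weight at most $e^{\gamma n}$ under every weighting.
\end{proposition}

\begin{proof}
Suppose that this fails for a sequence of lengths $n$. Choose $q$ from the offending slab with probability proportional to its weight. Then
\begin{equation}\label{eq:gibbs}
H(q)+\E\log\omega(q)\ge\gamma n.
\end{equation}
Shift the sequence of levels and their assigned weights by a uniformly random $k\le n$. Along a subsequence, the resulting laws converge to that of a stationary process $(Q_k,\omega_k)$.

Fix $L$ and write $u=q_{k+1}\cdots q_{k+L}$. Given $q_1\cdots q_k$, the slab condition confines $P_TN(u)$ to a set of diameter $O(1)$. Hence
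\[
H(u\mid q_1\cdots q_k)\le H(u\mid\fl{P_TN(u)})+O(1).
\]
The sum of the left sides over $k$ is at least $LH(q)-O(L^2)$. By \eqref{eq:gibbs} and the concavity of conditional entropy, the limit process satisfies
\[
H(N_{0,L}\mid\fl{P_TN_{0,L}},\omega_1,\dots,\omega_L)\ge L(\gamma+\chi)-O(1).
\]
By \eqref{eq:rate}, the left side is at most $\bar hL-\E\Phi_{0,L}(T)+o(L)$. Thus $\varphi(T)\le\bar h-\chi-\gamma$.

The ergodic component of the process is determined by $\calF_0$. So $\bar h$, $\chi$ and $\varphi(T)$ are the averages of their values on the components. Some component therefore contradicts Proposition~\ref{prop:ent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Property (D) does not involve $K$. Applying Proposition~\ref{prop:slab} in base $K^{L_0}$ extends it to any block length $L_0$.

Fix $x_0\in\calX$ and $T=T_{x_0}$. Choose a multiple $L$ of $L_0$ for which all slabs of length $L$ have weight at most $e^{\gamma L}$. Since $f$ is an immersion at $x_0$, every sufficiently small closed ball $\Omega_0$ about $x_0$ satisfies
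\[
|P_T(f(x)-f(x'))|\le\frac{|f(x)-f(x')|}{\sqrt DK^L+C_0},\qquad x,x'\in\Omega_0.
\]
Call a word \emph{near} if it satisfies \eqref{eq:fit} for $\Omega_0$ with $5$ in place of $3$. Every prefix of a word that fits $\Omega_0$ is near.

Let $\bar q$ have length $k$, and let $\bar qu$ and $\bar qu'$ be near, where $u$ and $u'$ have length $L$. Since $\beta\to K$ and $L$ is fixed,
\[
N(u)-N(u')=\beta^{k+L}([\bar qu]-[\bar qu'])+o(1),
\]
uniformly in $k$. For large $\lambda$ this vector is within $C_0-1$ of $v=\beta^{k+L}\sigma(f(x)-f(x'))$, for some $x,x'\in\Omega_0$. Then $|v|\le\sqrt DK^L+C_0$, so $|P_Tv|\le1$. The near continuations of $\bar q$ by $L$ levels thus form a slab.

Summing over successive groups of $L$ levels bounds the weight of the continuations that fit $\Omega_0$ by $K^{DL}e^{\gamma n}$. Finally, cover $\calX$ by the interiors of finitely many such balls.
\end{proof}

\section{Error analysis}
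\label{sec:err}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
By \eqref{eq:stab}, the measures with a given output can be covered by $O(\lambda^d)$ balls of radius $K^{-\lambda}$. For the upper bounds it is therefore enough to count outputs. We apply Theorem~\ref{thm:count} with $\bar q$ empty and $\gamma$ arbitrarily small.

For (a), let $\bar p=\max(p,p_*)$ and $L_0=1$. At each position, give the received symbol the weight $K^{1-R}(1-\bar p)$ and each other symbol the weight $K^{1-R}\bar p/(K-1)$. These satisfy \eqref{eq:weight}. The second is at most the first, which is at most $1$ because $\bar p\ge p_*$.

If $p\le p_*$, the two weights are $1$ and $1/\Lambda$, so a word with at most $2Mp$ errors has weight at least $\Lambda^{-2Mp}$. If $p\ge p_*$, such a word has weight at least $\exp(-2M(h(p)-(1-R)\log K))$. This proves the upper bound in (a). The constant weight $K^{-R}$ shows that the quantizer is progressive.

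For (b), a Hamming ball of radius $pL_0$ has at most $e^{L_0h(p)}<K^{(1-R)L_0}$ elements. Use the weight that equals $1$ on the ball about the received block and a small positive constant elsewhere. All outputs consistent with $r$ then have weight $1$.

For the lower bound in (a), let $k=\lambda-\fl{\lambda p/\bar p}$ and $n=D(\lambda-k)$. For a progressive encoder, some word of length $k$ is the prefix of the output on a set of measure at least $K^{-dk}e^{-o(\lambda)}$. If $p\ge p_*$, then $k=0$ and this holds for every encoder.

Let $r$ consist of this prefix followed by $n$ uniformly random symbols. Each output with this prefix is within $\bar pn\le2Mp$ errors of $r$ with probability at least $e^{n(h(\bar p)-\log K)-o(\lambda)}$. By Fubini's theorem, some $r$ is consistent with a set of measure at least $K^{-dk}e^{n(h(\bar p)-\log K)-o(\lambda)}$. Each ball has volume $O(K^{-d\lambda})$, so
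\[
\log\calN\ge n\big(h(\bar p)-(1-R)\log K\big)-o(\lambda).
\]
This matches the upper bound, since $h(p_*)-(1-R)\log K=p_*\log\Lambda$. The same averaging with $k=0$ gives the lower bound in (b), because the Hamming ball has $e^{L_0(h(p)-o(1))}$ elements as $L_0\to\infty$.
\end{proof}

Unique recovery requires one more fact: a variety with a balanced parametrization has little overlap with its translates.

\begin{lemma}\label{lem:trans}
Let $f$ be balanced. There is $\theta>0$ such that, for each cube $\calB$ and uniformly in $v\ne0$,
\[
\big|\{x\in\calB:\dist(f(x)-v,f(\calB))\le\epsilon|v|\}\big|=O(\epsilon^\theta).
\]
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_s$ generate the ideal of the real Zariski closure $Z$ of $f(\R^d)$, which is irreducible of dimension $d$. For almost every $x$, the point $f(x)$ is nonsingular in $Z$. The common kernel of the gradients $\nabla g_i(f(x))$ then has dimension $d$ \cite[Section 3.3]{BCR}, so it equals $T_x$. By \eqref{eq:bal}, no $v\ne0$ lies in almost every $T_x$. Hence the map
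\[
F:v\mapsto\big(g_i(f(\cdot)-v)\big)_{i\le s},
\]
whose values are tuples of polynomials, has injective derivative at $0$. Clearly $F(0)=0$.

If $F(v)=0$, then $Z-v\subset Z$, so $F(kv)=0$ for all positive integers $k$ and hence for all real $k$. This forces $v=0$. Consequently $\|F(v)\|\ge c|v|$ on any bounded set, with $c>0$.

We may assume $\epsilon\le1/2$. The set in question is then empty unless $|v|\le2\operatorname{diam}f(\calB)$. On this set, $|g_i(f(x)-v)|=O(\epsilon|v|)$ for every $i$. Apply \eqref{eq:remez} to the component of $F(v)$ of largest norm.
\end{proof}

We also note that the number of $D\times n$ arrays of integers in $(-K,K)$ with at most $\kappa n$ nonzero entries is at most
\begin{equation}\label{eq:sparse}
(2\mathrm{e}KD/\kappa)^{\kappa n},\qquad 0<\kappa\le1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Let $e=q(\mu)-q(\mu')$ and $v=[e]/\sigma$. If $|[e]|\le K^{-(1-\epsilon/2)\lambda}$, the conclusion follows from \eqref{eq:stab}. Otherwise $f(x_\lambda(\mu))-v$ is within $O(K^{-\epsilon\lambda/2})|v|$ of $f(x_\lambda(\mu'))$. By Lemma~\ref{lem:trans}, each $e$ allows this only on a set of $\mu$ of measure $O(K^{-\theta\epsilon\lambda/2})$. By \eqref{eq:sparse}, there are at most $K^{\theta\epsilon\lambda/4}$ arrays $e$ to consider if $\kappa_0$ is small.
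\end{proof}

We analyze the decoder for a general $f$.

\begin{proposition}\label{prop:dec}
Let $f$ be balanced, let $\calX$ be a compact set of good points, and assume \eqref{eq:par} and $R\log K<I_*(W)$. The parameters of the decoder can be chosen so that the following holds. Suppose that $x$ has a density on $\Omega$ bounded independently of $\lambda$, and that $q=q(x)$ is a word of length $\lambda$ all of whose prefixes fit $\{x\}$. Then, with probability tending to $1$, the decoder recovers the first $\lambda-n+1$ levels of $q$ from the channel output.
\end{proposition}

\begin{proof}
Given a transmitted symbol $\xi$ and the simulated letter $r'$, the law of $r$ is proportional to $W(r|\xi)$ times a positive factor that does not depend on $\xi$. These laws are distinct for distinct $\xi$, and so are the rows of $W'$. Let $\varrho<1$ bound the Bhattacharyya coefficients of all these pairs of laws. If two words differ in $k$ positions, the wrong one is then at least as likely as the true one with probability at most $\varrho^k$. The product maximized by the decoder is proportional to the likelihood of $r$ given $u$ and $r'$.

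Choose $\kappa$ so that \eqref{eq:sparse} is at most $K^{\theta n/2}$, and then $\gamma$ so that $e^{2\gamma}\varrho^\kappa<1$. Take $\Omega$ so small that no row of $f'$ vanishes on it. For each $\tau$, consider the list formed from the \emph{true} prefix of length $\tau$. By induction on $\tau$, the decoder succeeds unless one of the following four events occurs.

\emph{(i) The true word is rejected.} Each $f_i(x)$ has a bounded density. So any prescribed first $j$ symbols of stream $i$ occur with probability $O(\sigma^{-1}K^{-j})$.

Let $k_0=\max(0,\fl{\log_K(1/\sigma)})$, which is $O(\log\lambda)$. Changing the base from $\beta$ to $K$ changes the value of a word by $O(1/\lambda)$. Hence the first $k_0$ symbols of stream $i$, read in base $K$, give a number within $O(K^{-k_0})$ of $o_i$, which leaves $O(1)$ possibilities for them. For $k\ge k_0$ there are thus $O(\sigma K^k)$ possibilities for the first $k$ symbols. The probability that they are followed by $n_0$ copies of $0$, or of $K-1$, is $O(K^{-n_0})=O(1/\lambda)$.

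The expected number of such runs in $q$ is therefore $O(\log\lambda)$. Event (i) has probability $O(\varrho^{n_0}\log\lambda)$, which tends to $0$.

\emph{(ii) At some step, the true continuation has weight below $e^{-\gamma n}$.} Given $q$, the terms $\log(W'(r'|\xi)/\overline{W'}(r'))$ are independent and bounded, and each has mean above $R\log K$. So $-\log\omega$ has mean $O(\sqrt{L_0})$ on each true block. For large $L_0$, the total over the $Dn/L_0$ blocks has mean at most $\gamma n/2$. By Hoeffding's inequality, (ii) has probability at most $\lambda e^{-c_1n}$ for some $c_1>0$.

\emph{(iii) Event (i) fails, and at some step a listed word has the wrong first level but at most $\kappa n$ wrong symbols.} Let $e$ be the difference between this word and the true one. Consider a stream in which they differ at level $\tau+1$, and denote its entries from that level on by $e_0,\dots,e_{n-1}$. We may assume $e_0\ge1$. Then
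\[
\sum_{k=0}^{n-1}\beta^{-k}e_k\ge-\frac{K-\beta}{\beta-1}+\sum_{k=1}^{n-1}\beta^{-k}(e_k+K-1).
\]
The first term on the right is at least $-4/\lambda$. If $e_1=\dots=e_{n_0}=1-K$, the two words have opposite runs in the same place, and one of them is rejected. So the last sum is at least $K^{-n_0}\ge8/\lambda$.

The values of the two full words therefore differ by a vector $\sigma v$ of norm at least $4\lambda^{-1}\beta^{-\tau-1}$. Up to sign, this vector depends only on $\tau$ and $e$. Both words satisfy \eqref{eq:fit}, so
\[
\dist(f(x)-v,f(\Omega))=O(\lambda K^{-n})|v|.
\]
By Lemma~\ref{lem:trans} and a union bound over $\tau$ and $e$, event (iii) has probability $O(\lambda^{1+\theta}K^{-\theta n/2})$.

\emph{(iv) At some step, a listed word with more than $\kappa n$ wrong symbols scores at least as well as the true one.} The list is determined by $q$ and $r'$. By Theorem~\ref{thm:count} it has at most $Ce^{2\gamma n}$ members. Conditioning on $q$ and $r'$ bounds the probability of (iv) by $C\lambda(e^{2\gamma}\varrho^\kappa)^n$.

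The last three bounds tend to $0$ when $A_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Apply Proposition~\ref{prop:dec} to $x=x_\lambda(\mu)$, with $\Omega$ inside the region where $f$ is bi-Lipschitz. When the decoder succeeds, $|\tilde x-x|=O(\lambda K^{n-\lambda})$. The same bound holds for $|\tilde\mu-\mu|$, and $K^n=\lambda^{O(1)}$.

The converse is the standard one. The optimal output distribution $W^*$ has divergence at most $C(W)$ from every row of $W$. By Chebyshev's inequality, for every input array the likelihood ratio of the output with respect to the product of $2M$ copies of $W^*$ is at most $e^{2M(C(W)+\epsilon)}$, with probability tending to $1$. Under that product law the output is independent of $\mu$, and any decoder succeeds with probability $O(\lambda^{Ad}K^{-d\lambda})$. Since $d\lambda=2MR$, the true success probability is at most
\[
o(1)+O\big(\lambda^{Ad}e^{2M(C(W)+\epsilon-R\log K)}\big),
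\]
which tends to $0$ for small $\epsilon$.
\end{proof}

\section{Numerical values and a second example}
\label{sec:num}

Consider the one-bit quantizer, $K=2$, under the hypothesis $m-1\ge4/\Delta$ of \cite{GL1}. Since $\Delta\le1/S$, we have $R<3/8$. Theorem~\ref{thm:adv} then gives $\Lambda<1.85$ and $p_*>0.35$. So an adversary who alters up to $35\%$ of the bits destroys less than $0.89$ bits of information about $\mu$ per altered bit. By Theorem~\ref{thm:rand}, the accuracy $\lambda^{O(1)}2^{-\lambda}$ survives when $15\%$ of the bits are flipped at random, or when $62\%$ are erased at random.

Erasures also bear on the question of achievable limits in \cite{GL1}. Keep each symbol independently with probability $\rho>R$ and discard the others. From the $n\approx2M\rho$ retained symbols, Theorem~\ref{thm:rand} yields the accuracy
\[
K^{-(R/\rho-o(1))\,n/(3S)}.
\]
As $\rho\downarrow R$, the exponent approaches that of the entropy bound $K^{-n/(3S)}$, which no representation by $n$ symbols can beat.

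Finally, \eqref{eq:par} allows ordinary base-$K$ expansions, with $\beta=K$, $\sigma=1$ and $o=0$. The curve $f(x)=(x,x^2,\dots,x^D)$ is balanced, because a proper subspace contains $f'(x)$ for only finitely many $x$. Theorem~\ref{thm:count} and Proposition~\ref{prop:dec} therefore apply with $R=1/D$. For instance, let $x$ be uniform in $[0,1]$, and flip each of the first $\lambda$ binary digits of $x$ and of $x^2$ independently with probability $0.11$. For every $\epsilon>0$ and all large $\lambda$, a polynomial-time decoder recovers all but the last $O(\log\lambda)$ digits of both numbers with probability at least $1-\epsilon$.

\end{document}
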